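# Habituation Based Networks Are Universal on Sequences of Length n with Fan-In n/3 + O(1)

Claude

*Autonomous unpublished manuscript*

**Abstract**

Stiles and Ghosh showed that habituation units followed by one hidden layer can approximate any continuous, causal, time-invariant mapping over a finite time interval. Their theorem gives no bound on the fan-in, the number of habituation units read by each hidden unit. We determine the least fan-in to within three. For uniform approximation on scalar inputs in $[0,1]$ over $n$ time steps, fan-in $\lceil (n+8)/3\rceil$ suffices for every mapping and every accuracy, and no fan-in below $n/3$ does. The habituation parameters may be confined in advance to any admissible set that lies on no algebraic curve. On compact sets of input windows in which consecutive samples differ, fan-in $\lceil n/3\rceil$ suffices. By comparison, real leaky integrators need $\lceil n/2\rceil$ and a delay line needs $n$. The number of hidden units and the size of the weights are unrestricted throughout.

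**Keywords:** habituation, complete memory, universal approximation, fan-in, generalized Radon transform

## 1 INTRODUCTION

Many networks for time-varying signals have two stages. A memory stage turns the history of the input into a list of numbers, and a static network turns that list into an output. Once such a design is known to be universal, one can ask how much of the memory each unit of the static network must see.

Stiles and Ghosh [16] built a memory stage from habituation units, which are nonlinear first-order recursions with two parameters. They proved that these units form a *complete memory*, and that every complete memory is universal over a finite time interval. Their approximating network has $p$ hidden units, and each hidden unit reads $m$ memory units of its own. We call $m$ the *fan-in*. Their proof uses the Stone-Weierstrass Theorem, so $m$ may depend on both the target and the accuracy.

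Later work has extended this result in several ways. Stiles, Sandberg and Ghosh [17] gave a necessary and sufficient condition for a large set of two-stage structures to be universal. In the fading memory setting of Boyd and Chua [2], universality is known for dynamic synapses [11] and echo state networks [6], with error bounds for random reservoirs [5]. Cirone et al. [3] analyzed input-gated recurrences, of which habituation is an example. A recent survey of habituation is given in [15].

The closest quantitative results known to us concern linear memories. Orvieto et al. [13] showed that $n$ diagonal linear units store $n$ samples without loss, which leads to hidden units that read all $n$ of them. The theorem of Vostrecov and Kreines on ridge functions (see Lin and Pinkus [10]) implies that the least fan-in for real units of this kind is $\lceil n/2\rceil$. That theorem does not determine the fan-in for habituation, because a habituation unit is a polynomial of degree $n$ in the input.

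In this paper we show that the least fan-in for habituation, on $n$ scalar samples in $[0,1]$, lies between $\lceil n/3\rceil$ and $\lceil (n+8)/3\rceil$. As in [16], the time interval is finite and $p$ is unrestricted. In Section 2 we describe the network and state the theorems. In Section 3 we compare habituation with other memories, and in Section 4 we draw conclusions. The proofs are in the Appendix.

## 2 THE FAN-IN OF A HABITUATION BASED NETWORK

### 2.1 General Structure

Let $X$ be the set of sequences $I:\mathbb Z\to[0,1]$ with $I(t)=0$ for $t\le 0$. A *target* $f$ assigns to each $I\in X$ a real sequence $(fI)(t)$, $t\geq1$. We require $f$ to be causal and continuous, meaning that $(fI)(t)$ is a continuous function of $I(1),\dots,I(t)$. We also require it to be time-invariant, meaning that a delay of the input delays the output by the same amount, with zeros inserted at the start.

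A pair $(\alpha,\tau)$ is *admissible* if $\alpha>0$, $\tau>0$ and $\alpha\tau+\tau<1$. The habituation unit $b$ with these parameters is defined by $(bI)(0)=1$ and

$$(bI)(t)=(bI)(t-1)+\alpha\tau\big(1-(bI)(t-1)\big)-\tau\,(bI)(t-1)\,I(t).\tag{1}$$

A *memory* is a set $B$ of continuous causal maps $b$ such that, when the input is delayed by $\beta<t$ steps, the output at time $t$ is $(bI)(t-\beta)$. Habituation units have this property, since they stay at 1 while the input is zero. The networks of [16] have the form

$$(\mathcal NI)(t)=\sum_{j=1}^p a_j\exp\Big(\sum_{k=1}^m c_{jk}\,(b_{jk}I)(t)\Big),\qquad a_j,c_{jk}\in\mathbb R,\quad b_{jk}\in B.\tag{2}$$

Let $m_B(n)$ be the least $m$ such that, for every target $f$ and every $\epsilon>0$, some network (2) satisfies

$$|(fI)(t)-(\mathcal NI)(t)|<\epsilon\qquad\text{for all } I\in X \text{ and } 1\le t\le n.\tag{3}$$

It is enough to consider time $n$. Put $x_k=I(n-k)$, so that the *window* $x=(x_0,\dots,x_{n-1})$ ranges over $Q=[0,1]^n$. If (3) holds at time $n$ for all inputs, then delaying the input by $n-t$ steps gives it at time $t$. Conversely, every $F\in C(Q)$ with $F(0)=0$ comes from the target $(fI)(t)=F(I(t),\dots,I(t-n+1))$, and constants are networks. Thus $m_B(n)$ is the least $m$ for which the networks (2), evaluated at time $n$, are dense in $C(Q)$.

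Put $r=1-\alpha\tau$. By (1), the quantity $u=(1-bI)/\tau$ obeys $u(t)=I(t)+(r-\tau I(t))\,u(t-1)$, with $u(0)=0$. At time $n$ it equals

$$u(x;r,\tau)=\sum_{k=0}^{n-1}x_k\prod_{j<k}(r-\tau x_j).\tag{4}$$

### 2.2 Mathematical Properties

Call a set $\Theta$ of admissible pairs *rich* if no nonzero polynomial in $(\alpha,\tau)$ vanishes on it. Every nonempty open set of admissible pairs is rich. With probability one, so is an infinite sequence of independent uniform samples from $(0,0.5)^2$, the range used in the experiments of [16].

**Theorem 1** *Let $\Theta$ be rich, and let $B$ be the set of habituation units with parameters in $\Theta$. Then for every $n\ge1$,*

$$\Big\lceil\frac n3\Big\rceil\ \le\ m_B(n)\ \le\ \min\Big\{\Big\lceil\frac{n+8}3\Big\rceil,\ \Big\lceil\frac n2\Big\rceil\Big\}.\tag{5}$$

The upper bound also holds for sigmoidal hidden units with biases, since they approximate the exponential function on any bounded interval. The lower bound holds for arbitrary continuous hidden units, and is the case $d=2$ of the next theorem.

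**Theorem 2** *Suppose that the outputs at time $n$ of a memory $B$ belong to finitely many families $v(x,\theta)$, each a real polynomial in the window $x$ and a parameter $\theta\in\mathbb R^d$. Let $K\subset Q$ be compact with nonempty interior. If $(d+1)m<n$, then finite sums of continuous functions, each of $m$ outputs of $B$, are not dense in $C(K)$. In particular, $m_B(n)\ge n/(d+1)$.*

The gap in (5) closes when consecutive samples are not allowed to be equal.

**Theorem 3** *Let $B$ be as in Theorem 1. Let $K\subset Q$ be a compact set on which $x_k\ne x_{k+1}$ for $0\le k\le n-2$. Then the networks (2) with $m=\lceil n/3\rceil$, evaluated at time $n$, are dense in $C(K)$. If $K$ has nonempty interior, no smaller $m$ has this property.*

The factor three arises because each input to a hidden unit brings three adjustable numbers, $c$, $\alpha$ and $\tau$. Counting them does not prove the upper bound, since they do not act independently at every window. At $x=0$, for instance, the gradient of (4) is $(1,r,\dots,r^{n-1})$, whatever the value of $\tau$.

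The proof of Theorem 1 handles such windows separately. It uses three units to isolate windows in which a middle sample is close to a chosen level $\lambda_0$. Near the line $r=\tau\lambda_0$, the derivatives of the remaining units with respect to the input behave like distinct monomials in the two parameters. About $n/3$ units then suffice, unless the window contains a long constant run. Windows with such a run form a set of dimension about $n/3$, on which a direct argument applies. Inadmissible and complex parameters occur in the proof, but the networks themselves use only parameters in $\Theta$.

## 3 COMPARISON WITH OTHER MEMORIES

The taps of a delay line have no parameters, so Theorem 2 shows that their least fan-in is $n$.

A real leaky integrator, such as Equation 8 of [16] or one coordinate of a real diagonal linear recurrence [13], outputs a multiple of $\sum_k r^kx_k$. The multiple is irrelevant to a continuous hidden unit. Theorem 2 with $d=1$ therefore gives $m\ge\lceil n/2\rceil$. The proof of Lemma 1 below shows that this is attained when infinitely many values of $r$ are available.

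The same lower bound holds for the taps of a gamma memory. Each tap is a polynomial in one parameter, and only finitely many taps respond within $n$ steps.

Table 1 lists the resulting values. The lengths 30 and 45 span the signals used in [16].

Table 1: Least Fan-In for Universal Approximation over $n$ Time Steps

| Memory | $n=30$ | $n=45$ | $n=300$ |
|---|---|---|---|
| Delay line | 30 | 45 | 300 |
| Real leaky integrators | 15 | 23 | 150 |
| Gamma memory | at least 15 | at least 23 | at least 150 |
| Habituation | 10 to 13 | 15 to 18 | 100 to 103 |

For every $n\ge21$, habituation needs a strictly smaller fan-in than these three memories. By Theorem 2, no memory that is polynomial in the window and in two parameters can improve on it by more than three. Memories with more parameters can do better. For example, arbitrary linear filters of length $n$ allow $m=1$.

The fan-in is not the total number of memory units, since different hidden units in (2) may read different ones. A fixed bank of fewer than $n$ continuous units cannot be injective on $Q$, and so cannot be universal.

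## 4 CONCLUSIONS

For habituation units, the number $m$ in the theorem of Stiles and Ghosh can be fixed before the target and the accuracy are known. Over $n$ time steps its least value is $n/3+O(1)$. The habituation parameters need not be tuned, since almost surely they can be selected from a single infinite random sequence.

We have not determined the exact value on the whole cube, where the two sides of (5) differ by at most three. The proof is by duality, and gives no bound on the number of hidden units or on the weights. These questions remain open.

## References

[1] Boman, J. and Quinto, E. T. "Support Theorems for Real-Analytic Radon Transforms," *Duke Math. J.*, Vol. 55, pp 943-948, 1987.

[2] Boyd, S. and Chua, L. O. "Fading Memory and the Problem of Approximating Nonlinear Operators with Volterra Series," *IEEE Trans. Circuits and Systems*, Vol. 32, pp 1150-1161, 1985.

[3] Cirone, N. M., Orvieto, A., Walker, B., Salvi, C., and Lyons, T. "Theoretical Foundations of Deep Selective State-Space Models," *Proc. NeurIPS*, 2024.

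[4] Draisma, J. "A Tropical Approach to Secant Dimensions," *J. Pure Appl. Algebra*, Vol. 212, pp 349-363, 2008.

[5] Gonon, L., Grigoryeva, L., and Ortega, J.-P. "Approximation Bounds for Random Neural Networks and Reservoir Systems," *Ann. Appl. Probab.*, Vol. 33, pp 28-69, 2023.

[6] Grigoryeva, L. and Ortega, J.-P. "Echo State Networks Are Universal," *Neural Networks*, Vol. 108, pp 495-508, 2018.

[7] Hörmander, L. *The Analysis of Linear Partial Differential Operators I.* Springer, 1983.

[8] Laface, A., Massarenti, A., and Rischter, R. "On Secant Defectiveness and Identifiability of Segre-Veronese Varieties," arXiv:2006.02395, 2020.

[9] Levin, B. Ya. *Lectures on Entire Functions.* American Mathematical Society, 1996.

[10] Lin, V. Ya. and Pinkus, A. "Fundamentality of Ridge Functions," *J. Approx. Theory*, Vol. 75, pp 295-311, 1993.

[11] Maass, W. and Sontag, E. D. "Neural Systems as Nonlinear Filters," *Neural Computation*, Vol. 12, pp 1743-1772, 2000.

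[12] Mazzucchelli, M., Salo, M., and Tzou, L. "A General Support Theorem for Analytic Double Fibration Transforms," arXiv:2306.05906, 2023.

[13] Orvieto, A., De, S., Gulcehre, C., Pascanu, R., and Smith, S. L. "Universality of Linear Recurrences Followed by Non-linear Projections: Finite-Width Guarantees and Benefits of Complex Eigenvalues," *Proc. ICML*, 2024.

[14] Ostrowski, A. "Über Dirichletsche Reihen und algebraische Differentialgleichungen," *Math. Z.*, Vol. 8, pp 241-298, 1920.

[15] Smart, M., Shvartsman, S. Y., and Mönnigmann, M. "Dynamical Principles of Habituation across Substrates and Scales," arXiv:2608.00249, 2026.

[16] Stiles, B. W. and Ghosh, J. "A Habituation Based Neural Network for Spatio-Temporal Classification," The University of Texas at Austin. See also *Neurocomputing*, Vol. 15, pp 273-307, 1997.

[17] Stiles, B. W., Sandberg, I. W., and Ghosh, J. "Complete Memory Structures for Approximating Nonlinear Discrete-Time Mappings," *IEEE Trans. Neural Networks*, Vol. 8, pp 1397-1409, 1997.

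[18] Strichartz, R. S. "Radon Inversion: Variations on a Theme," *Amer. Math. Monthly*, Vol. 89, pp 377-384, 1982.

## 5 APPENDIX

All measures are finite, real, signed Borel measures. Time no longer appears, so the letter $t$ is free for other uses. For a vector, $|\cdot|$ is the maximum norm and $\|\cdot\|$ is the Euclidean norm. For a multi-index $a$, $|a|$ is the sum of its entries, and $\mathbf 1_j$ is the $j$th unit multi-index.

### 5.1 Proof of Theorem 1

The lower bound follows from Theorem 2, which is proved independently in Section 5.2. We begin the upper bound by restating it in terms of measures.

Formula (4) makes sense for all complex $r$ and $\tau$. Put $P_k(x;\lambda)=\prod_{j<k}(\lambda-x_j)$. Let $\mathcal U$ be the closure of $\{c\,u(\cdot;r,\tau):c,r,\tau\in\mathbb C\}$ in the space of polynomials of degree at most $n$. It contains

$$L_r(x)=\sum_k r^kx_k,\qquad x_{n-1},\qquad A_\lambda(x)=x_{n-1}P_{n-1}(x;\lambda).\tag{6}$$

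Indeed, $L_r=u(\cdot;r,0)$. Also $r^{1-n}L_r\to x_{n-1}$ as $r\to\infty$, and $\tau^{1-n}u(\cdot;\tau\lambda,\tau)\to A_\lambda$ as $\tau\to\infty$.

Call a measure on $Q$ *$m$-null* if it annihilates every polynomial in any $m$ elements of $\mathcal U$.

Suppose that the networks (2) are not dense in $C(K)$, where $K\subset Q$ is compact. By the Hahn-Banach and Riesz theorems, a nonzero measure $\mu$ on $K$ annihilates them. Differentiating in the weights shows that $\mu$ annihilates all polynomials in $m$ units of $B$. Hence

$$\int\prod_{k=1}^m u(x;1-\alpha_k\tau_k,\tau_k)^{a_k}\,d\mu=0$$

for all exponents $a_k\geq0$ and all $(\alpha_k,\tau_k)\in\Theta$. The integral is a polynomial in each pair. Since $\Theta$ is rich, it vanishes for all complex pairs. Passing to limits shows that $\mu$ is $m$-null.

To prove density, it therefore suffices to show that every $m$-null measure on $K$ is zero.

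We also record a difference formula. Let $u_k(y)$ be the expression (4) for the shortened window $(y_k,\dots,y_{n-1})$, and let $u_n=0$. From $u_k(y)=y_k+(r-\tau y_k)u_{k+1}(y)$ we obtain

$$u_k(x)-u_k(y)=(x_k-y_k)\big(1-\tau u_{k+1}(y)\big)+(r-\tau x_k)\big(u_{k+1}(x)-u_{k+1}(y)\big).$$

With $r=\tau\lambda$, iteration gives

$$u(x;\tau\lambda,\tau)-u(y;\tau\lambda,\tau)=\sum_{k=0}^{n-1}(x_k-y_k)\,\tau^kP_k(x;\lambda)\big(1-\tau u_{k+1}(y)\big).\tag{7}$$

Three lemmas are needed. The first is the classical ridge function argument [10], and it proves the bound $\lceil n/2\rceil$.

**Lemma 1** *If $2m\ge n$, every $m$-null measure is zero.*

**Proof of Lemma 1.** The entire function $\xi\mapsto\int e^{\xi\cdot x}d\mu$ vanishes at all points $\xi=\sum_{j=1}^m c_j(1,r_j,\dots,r_j^{n-1})$. When $c_j=1$ and the $r_j$ are distinct, the Jacobian of this parametrization is a confluent Vandermonde matrix of rank $n$. So the function vanishes on an open set, hence everywhere, and $\mu=0$. ∎

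The second lemma is a statement about secant varieties of toric surfaces. The device of removing an extreme triple of exponents comes from that subject [4], [8].

**Lemma 2** *Let $m\geq1$, and let $E\subset\mathbb Z_{\ge0}^2$ have at most $3m-1$ points, with at most $2m$ on any line. Then there are $w_1,\dots,w_m\in(0,\infty)^2$ such that no nonzero real polynomial $\sum_{a\in E}v_aw^a$ vanishes together with its gradient at every $w_j$.*

**Proof of Lemma 2.** The vanishing conditions say that $\sum_a v_a\ell(a)w_j^a=0$ for every affine function $\ell$ and every $j$. Choose $\beta\in\mathbb R^2$ so that the numbers $\beta\cdot a$, $a\in E$, are distinct. Put $w(t)=(t^{\beta_1},t^{\beta_2})$. We use induction on $m$.

Suppose first that some line misses at most $m$ points of $E$. This always holds when $m=1$. Take $w_j=w(j)$. By Descartes' rule, a nonzero combination of $N$ distinct real powers of $t$ has at most $N-1$ positive zeros, counted with multiplicity.

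Let $\ell$ vanish exactly on the line. Then $\sum v_a\ell(a)t^{\beta\cdot a}$ has at most $m$ terms and has $m$ positive zeros. So $v_a=0$ off the line. Now $\sum v_at^{\beta\cdot a}$ has at most $2m$ terms and has $m$ double zeros, so $v=0$.

Otherwise $E$ is not collinear, and every line contains at most $2m-2$ of its points. Let $T$ consist of the two points with the largest values of $\beta\cdot a$, together with the point off their line that has the largest value. The sum of $\beta\cdot a$ over $T$ is strictly larger than over any other noncollinear triple.

The induction hypothesis applies to $E\setminus T$. It gives $w_1,\dots,w_{m-1}$ and a selection of their conditions whose matrix on the columns $E\setminus T$ is square and nonsingular. Append the three conditions at $w(t)$, whose column at $a$ is $t^{\beta\cdot a}(1,a_1,a_2)$. Expand the determinant on the columns $E$ along these three rows. Collinear triples contribute nothing, and $T$ alone contributes the highest power of $t$, with a nonzero coefficient. So $w_m=w(t)$ works for large $t$. ∎

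The third lemma is a variant of the support theorems for analytic Radon transforms [1], [12, Theorem 1.8]. We include a proof because [12] assumes $\nabla_x\Phi\ne0$, which we do not. Step 2 follows the localization in [12]. Step 3 adapts the idea of generating moments by differentiating in the parameters [18].

**Lemma 3** *Let $\Phi(x,\omega)$ be a real polynomial on $\mathbb R^n\times\mathbb R^N$. Let $\mu$ be a measure on $Q$, with support $S$, such that $\int\Phi(x,\omega)^k\,d\mu=0$ for all $\omega$ and all integers $k\ge0$. Let $G$ be both open and closed in $S$. Suppose that for some $\omega^0$ and $C$,*

$$|x-y|\le C\,|\nabla_\omega\Phi(x,\omega^0)-\nabla_\omega\Phi(y,\omega^0)|\qquad\text{for all } x\in G,\ y\in[-1,2]^n.\tag{8}$$

*Then $G$ is empty.*

**Proof of Lemma 3.** For a measure $\nu$ on $Q$, define a distribution $R\nu$ in the variables $(\omega,t)$ by

$$\langle R\nu,\psi\rangle=\iint\psi\big(\omega,\Phi(x,\omega)\big)\,d\nu(x)\,d\omega.$$

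We use two published facts about the analytic wave front set $WF_A$.

(a) Every covector in $WF_A(R\nu)$ over $(\omega,t)$ is a multiple of $dt-\nabla_\omega\Phi(x,\omega)\cdot d\omega$ for some $x\in\operatorname{supp}\nu$. This is [7, Theorem 8.5.5], applied on arbitrarily small neighborhoods of $\operatorname{supp}\nu$. The kernel of $R$ is a Dirac measure on the hypersurface $t=\Phi(x,\omega)$, and its analytic wave front set is the conormal bundle of that hypersurface.

(b) Let $v$ be a distribution and $F$ a real analytic function. If the restriction of $F$ to $\operatorname{supp}v$ has a local maximum at a point where $dF\ne0$, then $dF$ lies in $WF_A(v)$ over that point [7, Theorem 8.5.6].

Suppose that $G$ is not empty. Scale $\mu$ to have total variation $1/2$.

*Step 1: a contact point.* Inequality (8) remains true, with constant $2C$, for all $\omega$ in a small closed ball about $\omega^0$. For large $\Lambda$, the function

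$$\max_{x\in G}\Phi(x,\omega)-\Lambda\|\omega-\omega^0\|^2$$

attains its maximum over this ball at an interior point $\omega^1$. Every maximizer $x^0$ of $\Phi(\cdot,\omega^1)$ on $G$ then satisfies $\nabla_\omega\Phi(x^0,\omega^1)=2\Lambda(\omega^1-\omega^0)$. By (8) at $\omega^1$, the maximizer is unique. Moreover, $\max_G\Phi(\cdot,\omega)$ lies below a quadratic in $\omega$ that agrees with $\Phi(x^0,\omega)$ to first order at $\omega^1$.

Translate $\omega^1$ to the origin and replace $\Phi$ by $\Phi(x,\omega)-\Phi(x^0,\omega)$. The hypotheses are preserved. Put $\varphi=\Phi(\cdot,0)$. We now have:

- $\varphi(x^0)=0$, and $\varphi<0$ elsewhere on $G$;
- $\Phi(x,\omega)\le\Lambda'\|\omega\|^2$ for $x\in G$ and small $\omega$, with some constant $\Lambda'$;
- $\nabla_\omega\Phi(y,0)\ne0$ for $y\in S\setminus\{x^0\}$.

*Step 2: localization.* The moment hypothesis gives $R\mu=0$, so $R(\mu|_G)=-R(\mu|_{S\setminus G})$. The set $S\setminus G$ is compact and omits $x^0$. By (a), $dt$ is not in $WF_A(R(\mu|_G))$ over the origin. By (b) with $F=t-\Lambda'\|\omega\|^2$, the origin is not in the support of $R(\mu|_G)$.

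The image of $\mu|_G$ under $\Phi(\cdot,\omega)$ depends weakly continuously on $\omega$. Hence there is $\kappa>0$ such that this image is supported in $(-\infty,-\kappa]$ for all small real $\omega$. For these $\omega$,

$$\Big|\int_G e^{z\Phi(x,\omega)}d\mu\Big|\le\tfrac12e^{-\kappa z}\qquad(z>0).\tag{9}$$

*Step 3: all local moments decay.* By (8), the matrix $\partial_x\partial_\omega\Phi(x^0,0)$ has rank $n$. Keep $n$ coordinates of $\omega$ for which it is invertible, and set the others to zero. Let $g=\nabla_\omega\Phi$ in these coordinates, and allow $\omega$ to be complex.

By the holomorphic inverse function theorem, $(g,\omega)$ are coordinates near $(x^0,0)$. Thus there are $\delta,\rho,C_1>0$ such that, for $x$ near $x^0$ and $|\omega|\le\rho$,

$$\partial_{\omega_j}g_i=\sum_bH_{ijb}(\omega)\,g^b,\qquad\sum_b|H_{ijb}(\omega)|\,\delta^{|b|}\le C_1.$$

Let $U$ be a small open neighborhood of $x^0$ in $G$, and decrease $\rho$. We can arrange that on $\overline U$ this expansion holds, $g(\cdot,0)$ is injective, and $|g|\le\delta/(20n)$ for $|\omega|\le\rho$. For $z>0$ put

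$$M_a(\omega)=\int_U g(x,\omega)^a\,e^{z\Phi(x,\omega)}\,d\mu.$$

Since $\operatorname{Re}\Phi\le\delta|\omega|/20$ on $U$,

$$|M_a(\omega)|\le(\delta/20)^{|a|}\,e^{z\delta|\omega|/20}.\tag{10}$$

On the compact set $G\setminus U$, $\Phi$ stays below a negative constant for small real $\omega$. So after decreasing $\kappa$ and $\rho$, (9) gives $|M_0(\omega)|\le e^{-\kappa z}$ for real $\omega$ with $|\omega|\le\rho$.

Combine this with (10) by the two-constants theorem, one variable at a time. The harmonic measure of the diameter of a half disc tends to 1 at the center. We therefore obtain

$$|M_0(\omega)|\le e^{-\kappa z/2}\tag{11}$$

on a smaller complex polydisc that does not depend on $z$. Call its radius $\rho$ from now on.

Differentiation under the integral gives

$$zM_{a+\mathbf 1_j}=\partial_{\omega_j}M_a-\sum_ia_i\sum_bH_{ijb}\,M_{a-\mathbf 1_i+b}.\tag{12}$$

Fix $z\ge20/(\delta\rho)$, and let

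$$Y=\max_{a,\ |\omega|\le\rho}|M_a(\omega)|\,\delta^{-|a|}e^{-z\delta|\omega|/10}.$$

The maximum is attained, by (10). Suppose it is attained at an index $a+\mathbf 1_j$ with $|a|\le\delta^2z/(2C_1)$, and at a point with $|\omega|\le\rho/2$. Estimate the derivative in (12) by Cauchy's inequality on a circle of radius $10/(z\delta)$. This yields

$$Y\le\Big(\frac e{10}+\frac{C_1|a|}{z\delta^2}\Big)Y\le\Big(\frac e{10}+\frac12\Big)Y,$$

so $Y=0$.

Otherwise the maximum is attained at index zero, or at an index of size greater than $\delta^2z/(2C_1)$, or at a point with $|\omega|>\rho/2$. Use (11) in the first case and (10) in the other two. In every case $Y\le e^{-cz}$, where $c>0$ does not depend on $z$.

*Step 4: conclusion.* Let $U'=\{x\in U:\varphi(x)>-c\}$, and put

$$F_a(z)=\int_{U'}g(x,0)^a\,e^{z(\varphi(x)+c)}\,d\mu.$$

This is an entire function of exponential type, and it is bounded on $\operatorname{Re}z\le0$. For $z>0$ it differs from $e^{cz}M_a(0)$ by a bounded amount. By Step 3 it is therefore bounded on the positive real axis.

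The Phragmén-Lindelöf principle [9] in the two remaining quadrants shows that $F_a$ is bounded, hence constant. It tends to zero as $z\to-\infty$, so $F_a(0)=0$ for every $a$.

Since $g(\cdot,0)$ is injective on $\overline U$, the Stone-Weierstrass Theorem gives $\mu|_{U'}=0$. But $U'$ is a neighborhood of $x^0$ in the support of $\mu$. This contradiction proves the lemma. ∎

We now prove the following claim. Taking $m=\lceil(n-1)/3\rceil$ in it gives the bound $\lceil(n+8)/3\rceil$ for $n\geq2$, and Lemma 1 covers $n=1$.

*If $m\ge1$ and $n\le3m+1$, then every $(m+3)$-null measure $\mu$ on $[0,1]^n$ is zero.*

Fix $m$ and use induction on $n$. By Lemma 1 we may assume $n\ge2m+7$. Let $S=\operatorname{supp}\mu$. Let $Z$ be the set of windows in which some $2m$ consecutive coordinates among $x_0,\dots,x_{n-2}$ are equal.

Steps 1 to 5 show that

$$S\cap\{x_{n-1}>0\}\subset Z.\tag{13}$$

Suppose instead that $x^*\in S\setminus Z$ and $x^*_{n-1}>0$. We will choose four constants $\delta,\eta,\sigma,\varepsilon\in(0,1)$, in that order.

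*Step 1: the exponents.* Put

$$\lambda_0=x_m^*,\qquad J=\{j\le n-2:x_j^*=\lambda_0\},\qquad q=|J|\geq1,\qquad h(k)=|\{j\in J:j<k\}|.$$

The set $E=\{(k,h(k)):0\le k\le n-3\}$ has at most $3m-1$ points.

Suppose a line contains $2m+1$ of them. Two of these have adjacent abscissas, so the slope is 0 or 1. Let $k_1<k_2$ be the extreme abscissas. Every increment of $h$ is 0 or 1, so the indices $k_1,\dots,k_2-1$ lie either all in $J$ or all outside $J$. Since $k_2-k_1\ge2m$ and $k_2\le3m-2$, these indices include $m$, which is in $J$. So they all lie in $J$, and $x^*\in Z$, contrary to assumption.

Lemma 2 therefore applies to $E$. Let $(t_j^0,s_j^0)$, $1\le j\le m$, be the points it provides.

*Step 2: at most $q$ samples are near $\lambda_0$.* Put $\kappa=\frac12|A_{\lambda_0+\delta}(x^*)|$. As $\delta\to0$, the ratio $\kappa/\delta^q$ tends to a positive limit. Fix $\delta$ with $\kappa>2^n\delta^{q+1}$.

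If $x\in Q$ and $q+1$ of the samples $x_0,\dots,x_{n-2}$ lie within $\delta$ of $\lambda_0$, then $|A_{\lambda_0+\delta}(x)|\le2^n\delta^{q+1}$. So the condition

$$|A_{\lambda_0+\delta}(x)|\ge\kappa\tag{14}$$

allows at most $q$ such samples. It also forces $x_{n-1}\ge2^{-n}\kappa$.

For $\eta^2<\delta$, let $G_\eta$ be the set of $x\in Q$ such that

$$x_{n-1}\ge2^{-n}\kappa,\qquad|x_j-\lambda_0|\le\eta^2\ \ (j\in J),\qquad|x_j-\lambda_0|\ge\delta\ \ (j\le n-2,\ j\notin J).$$

Since $x^*$ satisfies (14), it lies in $G_\eta$.

*Step 3: the $m$ main units.* Put $\tau=\varepsilon t$ and $\lambda=\lambda_0+\eta s$, and write $\tilde u(x;t,s)=u(x;\tau\lambda,\tau)$. For $x\in G_\eta$ and $y\in[-1,2]^n$, Equation 7 becomes

$$\tilde u(x;t,s)-\tilde u(y;t,s)=\sum_{k=0}^{n-1}N_k\,(x_k-y_k)\,\gamma_k(t,s),\tag{15}$$

where

$$N_k=\varepsilon^k\eta^{h(k)}\prod_{j<k,\ j\notin J}(\lambda_0-x_j),$$

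$$\gamma_k=t^k\prod_{j<k,\ j\in J}\Big(s+\frac{\lambda_0-x_j}\eta\Big)\prod_{j<k,\ j\notin J}\Big(1+\frac{\eta s}{\lambda_0-x_j}\Big)\big(1-\varepsilon t\,u_{k+1}(y)\big).$$

Each $\gamma_k$ is a polynomial in $(t,s)$ of bounded degree. As $\eta,\varepsilon\to0$, its coefficients tend to those of $t^ks^{h(k)}$, uniformly in $x$ and $y$.

Form the $3m\times n$ matrix whose $k$th column lists the values and gradients of $\gamma_k$ at the points $(t_j^0,s_j^0)$. By Step 1, the first $n-2$ columns of the limiting matrix are independent. We can therefore fix $\eta$ and $\varepsilon_0$ so that, for all $\varepsilon\le\varepsilon_0$, these columns have a uniformly bounded left inverse and the last two columns are uniformly bounded.

*Step 4: exactly $q$ samples are very near $\lambda_0$.* Put $\zeta=\lambda_0+i\sigma$, and consider the condition

$$|A_\zeta(x)|\le2^n\sigma^q.\tag{16}$$

The window $x^*$ satisfies both (14) and (16) strictly.

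Let $x\in Q$ satisfy both, and let $d_1\le\dots\le d_{n-1}$ be the distances from $x_0,\dots,x_{n-2}$ to $\lambda_0$. Each factor $|\zeta-x_j|$ is at least $\sigma$ and at least $|\lambda_0-x_j|$. By Step 2,

$$2^n\sigma^q\ge|A_\zeta(x)|\ge2^{-n}\kappa\,\sigma^{q-1}d_q\,\delta^{n}.$$

Fix $\sigma$ so small that $4^n\sigma/(\kappa\delta^n)\le\eta^2$. Then exactly $q$ of the distances are at most $\eta^2$, and the rest exceed $\delta$.

Let $\chi$ be a real continuous function of $A_{\lambda_0+\delta}$ and $A_\zeta$ that equals 1 near $x^*$ and vanishes unless (14) and (16) hold. Put $\nu=\chi\mu$.

The support of $\nu$ splits into finitely many disjoint closed sets, according to which $q$ samples are within $\eta^2$ of $\lambda_0$. One of them is $G=G_\eta\cap\operatorname{supp}\nu$. Thus $G$ is open and closed in $\operatorname{supp}\nu$, and $x^*\in G$.

*Step 5: application of Lemma 3.* With $\omega=\big((c_j,t_j,s_j)_{j\le m},c',c''\big)$, let

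$$\Phi(x,\omega)=\sum_{j=1}^mc_j\,\tilde u(x;t_j,s_j)+c'\operatorname{Re}A_\zeta(x)+c''\operatorname{Im}A_\zeta(x).$$

On $Q$, the function $\chi\Phi^k$ is a uniform limit of polynomials in $m+3$ elements of $\mathcal U$. These are the $m$ main units together with $A_{\lambda_0+\delta}$, $A_\zeta$ and $A_{\bar\zeta}$. Hence $\int\Phi^k\,d\nu=0$ for all $k$ and $\omega$.

Let $\omega^0$ be given by $c_j=1$, $(t_j,s_j)=(t_j^0,s_j^0)$ and $c'=c''=0$. To verify (8), take $x\in G$ and $y\in[-1,2]^n$, and put

$$D=|\nabla_\omega\Phi(x,\omega^0)-\nabla_\omega\Phi(y,\omega^0)|,\qquad\Delta'=\max_{k\le n-3}|x_k-y_k|,\qquad\Delta''=\max_{k\ge n-2}|x_k-y_k|.$$

In the rest of this step, $C$ denotes constants independent of $x$, $y$ and $\varepsilon$.

The values and gradients of (15) at the $m$ points are bounded by $D$. Also $(\eta\delta)^n\varepsilon^k\le|N_k|\le\varepsilon^k$. Step 3 therefore gives

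$$\Delta'\le C\big(\varepsilon^{3-n}D+\varepsilon\Delta''\big).\tag{17}$$

Next write $A_\zeta(x)=P_{n-2}(x;\zeta)V(x)$, where $V(x)=x_{n-1}(\zeta-x_{n-2})$. The first factor depends only on $x_0,\dots,x_{n-3}$ and has modulus at least $\sigma^{n-2}$. Since $|A_\zeta(x)-A_\zeta(y)|\le2D$, we get $|V(x)-V(y)|\le C(D+\Delta')$. Furthermore,

$$\sigma(x_{n-1}-y_{n-1})=\operatorname{Im}\big(V(x)-V(y)\big),$$

$$x_{n-1}(x_{n-2}-y_{n-2})=(x_{n-1}-y_{n-1})(\lambda_0-y_{n-2})-\operatorname{Re}\big(V(x)-V(y)\big).$$

Because $x_{n-1}\ge2^{-n}\kappa$, it follows that

$$\Delta''\le C(D+\Delta').\tag{18}$$

Substitute (18) into (17), and fix $\varepsilon\le\varepsilon_0$ small enough to absorb the resulting multiple of $\Delta'$. Then $\Delta'$ and $\Delta''$ are bounded by a constant times $D$, which is (8). Lemma 3 says that $G$ is empty, although $x^*\in G$. This proves (13).

*Step 6: windows with a long run.* Let $S_+=S\cap\{x_{n-1}>0\}$. For $\mathbf r\in\mathbb R^{m+2}$ define

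$$\pi_{\mathbf r}(x)=\big(x_{n-1},L_{r_1}(x),\dots,L_{r_{m+2}}(x)\big).$$

Since $\mu$ is $(m+3)$-null, its image under $\pi_{\mathbf r}$ is zero.

Fix $x\in S_+$. By (13), the points $y\in S$ with $y_{n-1}=x_{n-1}$ lie in finitely many affine subspaces of dimension $n-2m\le m+1$. The differences $y-x$ therefore lie in finitely many linear subspaces of dimension at most $m+2$.

A nonzero vector is annihilated by $L_r$ for only finitely many $r$. Choosing the $r_j$ one at a time, we see that for almost every $\mathbf r$ the map $(L_{r_1},\dots,L_{r_{m+2}})$ is injective on each of these subspaces. For such $\mathbf r$, the point $x$ is the only point of $S$ in its $\pi_{\mathbf r}$-fiber.

The set of pairs $(x,\mathbf r)$ for which this fails is a countable union of compact sets, so Fubini's theorem applies. It gives a single $\mathbf r$ for which $|\mu|$-almost every $x\in S_+$ is the only point of $S$ in its fiber. For every compact set $K$ of such points,

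$$\mu(K)=\mu\big(\pi_{\mathbf r}^{-1}(\pi_{\mathbf r}K)\big)=0.$$

By regularity, $\mu$ vanishes on $S_+$.

Thus $\mu$ is supported on the face $x_{n-1}=0$. On this face, (4) is the same expression with $n-1$ in place of $n$. So $\mu$ is an $(m+3)$-null measure on $[0,1]^{n-1}$, and it is zero by the induction hypothesis. This proves the claim, and with it Theorem 1. ∎

### 5.2 Proof of Theorem 2

We count derivatives, following an idea that goes back to Hilbert and Ostrowski [14].

Let the families be $v_1,\dots,v_J$. For each $\iota\in\{1,\dots,J\}^m$ put

$$\Phi_\iota(x,\omega)=\sum_{k=1}^mc_k\,v_{\iota_k}(x,\theta_k),\qquad\omega=(c_k,\theta_k)_{k\le m}\in\mathbb R^N,\qquad N=(d+1)m<n.$$

Let $\Delta$ bound the degrees of these polynomials in $\omega$. Then $e^{-\Phi_\iota}\partial_x^ae^{\Phi_\iota}$ is a polynomial in $(x,\omega)$ of degree at most $\Delta|a|$ in $\omega$.

For each $a$ with $|a|\le D$, list these polynomials over all $\iota$. The lists lie in a vector space of dimension at most $J^m(\Delta D+1)^N$ over the field of rational functions of $x$. There are at least $D^n/n!$ multi-indices $a$, so for large $D$ the lists are linearly dependent.

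Clearing denominators gives a nonzero operator $\mathcal L=\sum_aq_a(x)\partial_x^a$, with real polynomial coefficients, such that $\mathcal Le^{\Phi_\iota}=0$ for all $\iota$ and $\omega$.

The operator $\mathcal L$ is nonzero on the interior of $K$, and so is its formal adjoint $\mathcal L^*$. Choose a smooth $\psi$, compactly supported in that interior, with $\mathcal L^*\psi\ne0$. Integration by parts shows that the nonzero measure $(\mathcal L^*\psi)\,dx$ annihilates every $e^{\Phi_\iota}$.

For any fixed $m$ outputs, these exponentials span a dense subspace of the continuous functions of those outputs, by the Stone-Weierstrass Theorem. The measure therefore annihilates every sum in the statement, and such sums cannot be dense in $C(K)$. ∎

### 5.3 Proof of Theorem 3

The last assertion follows from Theorem 2. For the first, let $m=\lceil n/3\rceil$ and let $\mu$ be an $m$-null measure on $K$. We must show that $\mu=0$.

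Put $T_k(x)=\sum_{j<k}1/(2-x_j)$. We first find $t_1,\dots,t_m>0$ for which the $3m\times n$ matrix with columns

$$\big(t_j^k,\ k\,t_j^k,\ T_k(x)\,t_j^k\big)_{1\le j\le m},\qquad0\le k\le n-1,\tag{19}$$

has rank $n$ for every $x\in K$.

The determinant of the vectors $(1,l,T_l)$ for $l=k,k+1,k+2$ is

$$T_{k+2}-2T_{k+1}+T_k=\frac1{2-x_{k+1}}-\frac1{2-x_k}.\tag{20}$$

This is bounded away from zero on $K$.

Start with $t_1=1$, the first $n-3(m-1)\in\{1,2,3\}$ columns, and the same number of initial rows. This minor does not vanish on $K$. Now add the next three columns and the three rows belonging to the next $t_j$. The new minor is a polynomial in $t_j$ whose coefficients are continuous in $x$. Up to sign, its leading coefficient is the previous minor times an expression (20). For large $t_j$ it therefore vanishes nowhere on $K$. Repeating this step gives the required $t_1,\dots,t_m$.

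Let

$$\Phi(x,\omega)=\sum_{j=1}^mc_j\,u(x;\varepsilon t_j\lambda_j,\varepsilon t_j),\qquad\omega=(c_j,t_j,\lambda_j)_{j\le m}.$$

Take $\omega^0$ with $c_j=1$, $\lambda_j=2$ and the $t_j$ just chosen. By (7), the vector $\nabla_\omega\Phi(x,\omega^0)-\nabla_\omega\Phi(y,\omega^0)$ is a matrix applied to the vector with entries $\varepsilon^kP_k(x;2)(x_k-y_k)$.

As $\varepsilon\to0$, this matrix tends to (19), apart from fixed nonzero row factors. The convergence is uniform for $x\in K$ and $y\in[-1,2]^n$. For a small fixed $\varepsilon$ the matrix therefore has a uniformly bounded left inverse. Since $P_k(x;2)\ge1$, inequality (8) holds for all $x\in K$.

Lemma 3 with $G=\operatorname{supp}\mu$ now shows that $\mu=0$. ∎
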